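# Learning Ising Models from Restarted Glauber Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an Ising model of degree $d$ and interaction strength $\beta$ at low temperature requires $e^{\Omega(\beta d)}$ independent samples, or a Glauber trajectory of comparable length. Restarting the dynamics from a random configuration is known to help, but the best guarantee still grows as $e^{O(\beta\sqrt d)}$ and uses one restart per update. We study learning from $m$ restarted segments of arbitrary length $\ell$, and show that the exponential dependence on the degree disappears. Up to polynomial factors, recovering the graph costs $e^{2\beta}$ and estimating the parameters costs $e^{4\beta}$. Polynomial-time algorithms attain both exponents, and adaptive restarts cannot improve either. For $n$ spins and a sufficiently small minimum coupling $\alpha$, the optimal number of segments for graph recovery at low temperature is $\Theta\big((d+n/\ell)\sqrt d\,e^{2\beta}\alpha^{-2}\log n\big)$, for all $\ell$ up to a threshold exponential in $\beta d$. Thus a number of restarts logarithmic in $n$ suffices, and the useful length of a segment is about $n/d$.

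---

The Ising model describes binary variables that interact in pairs along the edges of a graph. Recovering this graph and its weights from data is a basic problem in machine learning and statistical physics.

The problem is hard when interactions are strong. If each spin has $d$ neighbors with couplings of size $\beta$, it may almost never disagree with them, and a weak edge leaves almost no trace. This forces a cost exponential in $\beta d$, both for independent samples (Santhanam and Wainwright, 2012) and for one trajectory of the Glauber dynamics (Bresler et al., 2018).

Dutt et al. (2021) found that restarting the dynamics from a uniformly random configuration makes learning much cheaper. They studied two extremes: a single trajectory, and a restart after every update, which they call the M-regime. For the M-regime they proved a bound of order $e^{2\beta d}$, which Gaitonde and Mossel (2024) improved to $e^{O(\beta\sqrt d)}$. We know of no matching lower bound, and of no sharp result between the two extremes. This leaves the question: *How many restarts does learning require, and how long should the dynamics run after each one?*

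There are two obstacles. (i) Even at a uniform configuration, the field on a spin is typically of size $\beta\sqrt d$, where the sigmoid update rule is flat. The information comes from atypical configurations, whose frequency depends on the arithmetic structure of the couplings. (ii) After the first update of a segment, the configuration is no longer uniform. Indirect influence through strong edges can then exceed the direct influence of a weak edge.

Our contributions are as follows.

1. For structure learning, we give an efficient algorithm, `SegScreen`, whose cost is $e^{2\beta}$ times a polynomial in $d$ and $\beta$. With segments of length $n/d$, its number of restarts is logarithmic in $n$.
2. We prove a lower bound for every segment length. For weak edges it matches the upper bound up to a constant. It shows that, in the worst case, running longer than $n/d$ steps does not help until the length is exponential in $\beta d$.
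3. For parameter learning, we give an efficient algorithm, `SegFit`, whose cost is $e^{4\beta}\varepsilon^{-2}$ up to polynomial and logarithmic factors. The previous bound scales as $e^{O(\beta\sqrt d)}\varepsilon^{-4}$.
4. We show that the exponents $2\beta$ and $4\beta$ are optimal even when the learner chooses the restart configurations.

## 1 Related Work

Efficient algorithms for independent samples were given by Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017), among others. Bresler et al. (2018) began the rigorous study of learning from one Glauber trajectory. Later work treats trajectories in which only flips are visible (Gaitonde et al., 2025) and Gaussian models (Shen et al., 2026). Short trajectories from random starts were studied numerically by Decelle et al. (2016).

Two papers are closest to ours. In the M-regime with zero field, Dutt et al. (2021) recover the graph from $\mathrm{poly}(d)\,e^{2\beta d}\alpha^{-2}\log n$ updates per site. They also propose a heuristic for choosing restarts adaptively. Gaitonde and Mossel (2024) estimate the couplings to accuracy $\varepsilon$ from $O\big((\beta d)^2e^{O(\beta\sqrt d)}\varepsilon^{-4}\log n\big)$ updates per site. Both guarantees use at least order $n\log n$ restarts.

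In the M-regime, each site poses a logistic regression problem on the hypercube. Logistic regression with a strong signal has been studied for Gaussian designs by Hsu and Mazumdar (2024). Chardon et al. (2024) treat more general designs and show that, on the hypercube, the behavior depends on the direction of the parameter. Our bounds hold for every direction.

We borrow several techniques. Isolating updates during which the neighbors are not updated, and building hard instances from cliques, both appear in Bresler et al. (2018). The identity between influences and degree-one Fourier coefficients of monotone functions is classical (O'Donnell, 2014). Testing a variable against a fitted residual is the idea of the distilled randomization test (Liu et al., 2022). Our likelihood analysis follows the Hellinger argument of Zhang (2006). Our lower bounds control the divergence between two sigmoid Bernoulli laws through the slope of the sigmoid, as Du et al. (2025) do for reinforcement learning with binary segment feedback.

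## 2 Formulation

An Ising model on $n\ge2$ sites has a symmetric coupling matrix $J$ with zero diagonal and a field vector $h$. The neighborhood of site $i$ is $\partial i=\{j:J_{ij}\ne0\}$. Its local field at $x\in\{\pm1\}^n$ is $u_i(x)=h_i+\sum_jJ_{ij}x_j$. For $u\in\mathbb R$, let
$$P_u(y)=\frac{1}{1+e^{-2yu}},\qquad y\in\{\pm1\}.$$
This law has mean $\tanh u$. One step of the Glauber dynamics picks a uniform site $i$ and redraws $x_i$ from $P_{u_i(x)}$.

Let $\mathcal I(d,\beta)$ be the class of models with degrees at most $d\ge1$ and $|J_{ij}|,|h_i|\le\beta$. For $\alpha\in(0,1]$, let $\mathcal I(d,\beta,\alpha)$ be the subclass whose nonzero couplings have magnitude at least $\alpha$.

The learner observes $m$ *segments* of $\ell$ steps each. It sees the initial configuration, and the site and outcome of every update. Initial configurations are independent and uniform unless stated otherwise. Under *adaptive restarts*, the learner chooses each of them using the earlier segments. The M-regime is the case $\ell=1$. The average number of updates per site is $m\ell/n$.

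**Structure learning.** For a model in $\mathcal I(d,\beta,\alpha)$, output its graph with probability at least $1-\delta$.

**Parameter learning.** For a model in $\mathcal I(d,\beta)$ and $\varepsilon\in(0,1]$, estimate all $J_{ij}$ and $h_i$ to within $\varepsilon$ with probability at least $1-\delta$.

For uniform $x$, define the *slope* of site $i$ and the *influence* of $j$ on $i$ by
$$s_i=\mathbb E\,\operatorname{sech}^2u_i(x),\qquad \mu_{ij}=\big|\mathbb E[x_j\tanh u_i(x)]\big|.$$
Also define
$$R=\max_i\Big(h_i^2+\sum_jJ_{ij}^2\Big)^{1/2},\qquad \Gamma=e^{2\beta}\,\frac{1+R}{1+\beta}\le e^{2\beta}\sqrt{d+1}.$$
The letters $C,C'$ denote large universal constants, and $\lesssim$ and $\gtrsim$ hide universal constants.

## 3 Structure Learning from Restarted Segments

We first present the algorithm, and then lower bounds for uniform and adaptive restarts.

### 3.1 Algorithm `SegScreen` for Uniform Restarts

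The algorithm takes a budget $K\ge1$ and sets
$$\iota=2+\log\big((1+\beta)dK\big),\qquad L=\log\frac{20n^2\iota}{\delta},\qquad \ell_0=\min\Big\{\ell,\ 1+\Big\lfloor\frac n{100d}\Big\rfloor\Big\}.$$
It runs separately for each site $i$ on the same data, maintaining a set $T$ of discovered neighbors.

A segment is *$T$-clean* if $i$ is updated within its first $\ell_0$ steps, and no site of $T$ is updated before $i$ is. Such a segment gives a record $(x,y)$, where $x$ is its **initial** configuration and $y$ is the outcome of the first update of $i$.

The subroutine `Fit`$(T,K')$ reads unused segments until it has $\lceil K'L\rceil$ $T$-clean records. Write $v(x)=v_0+\sum_{j\in T}v_jx_j$. The subroutine returns $v\in[-\beta\iota,\beta\iota]^{\{0\}\cup T}$ maximizing the concave function $\sum\log P_{v(x)}(y)$ up to an additive error of $1$.

> **Algorithm 1: `SegScreen` at site $i$**
>
> Set $T=\emptyset$. For $r=1,\dots,\lceil\log_{4/3}K\rceil$:
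>
> 1. Set $K_r=(4/3)^r$ and $v=$ `Fit`$(T,K_r)$.
> 2. Collect $\lceil K_rL\rceil$ new $T$-clean records, and compute the residuals $\xi=y-\tanh v(x)$.
> 3. Let $\hat V$ be the average of $\xi^2$. For $j\notin T\cup\{i\}$, let $\hat c_j$ be the average of $\xi x_j$.
> 4. Set $\hat c=\max_j|\hat c_j|$ and $\rho=2\sqrt{\hat V/K_r}+7/K_r$.
> 5. If $\hat c>10\rho$, add to $T$ every $j$ with $|\hat c_j|\ge\hat c/2$.
>
> Return $T_i=T$. Abort if the data run out or $|T|>d$.

An empty maximum is zero. Each site requires $O(\iota)$ convex programs in at most $d+1$ variables, so the running time is polynomial in $n$ and the size of the data.

**Theorem 3.1.** *Consider a model in $\mathcal I(d,\beta)$ and any $\ell\ge1$. If $m\ge C(d+n/\ell)KL$, then with probability at least $1-\delta$, every site $i$ satisfies*
$$T_i\subseteq\partial i\qquad\text{and}\qquad\max_{j\in\partial i\setminus T_i}\mu_{ij}\le C\Big(\sqrt{\frac{s_i}K}+\frac{\iota^2\sqrt d}{K}\Big).\tag{1}$$
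*If the model is in $\mathcal I(d,\beta,\alpha)$ and $K\ge C'\Gamma(\alpha^{-2}+\iota^2\sqrt d\,\alpha^{-1})$, then $T_i=\partial i$ for all $i$ on this event.*

The smallest admissible budget has $\iota=O(1+\beta+\log(d/\alpha))$. Structure learning is therefore possible with
$$m=O\bigg(\Big(d+\frac n\ell\Big)\,e^{2\beta}\Big(\frac{\sqrt d}{\alpha^2}+\frac{\iota^2d}{\alpha}\Big)\log\frac{n\iota}\delta\bigg).\tag{2}$$

Three facts explain this bound. First, up to a global sign the local field is symmetric about zero, and one flip moves it by at most $2\beta$. It must therefore have polynomial probability of being within about $\beta$ of zero, which gives $s_i\gtrsim1/\Gamma$. Second, subtracting the fitted prediction lowers the variance of the correlation test from order $1$ to order $s_i$. This improves $e^{4\beta}$ to $e^{2\beta}$. Third, in a clean segment, indirect influence must pass through an undiscovered neighbor. It is then at most one twentieth of the largest undiscovered influence.

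The instance-dependent bound (1) agrees with the experiments of Dutt et al. (2021). On the square lattice, an endpoint of a single weak edge has three strong neighbors, which cannot cancel. The resulting exponential factor is $e^{2\beta}=e^{0.5\beta d}$, and they measured $e^{0.48\beta d}$ for their better estimator. On 3-regular graphs, the two strong neighbors cancel with probability $1/2$, and they observed no growth in $\beta$.

### 3.2 Lower Bounds for Uniform Restarts

**Theorem 3.2.** *Let $\beta\ge2$, $2\le d\le n/2$, $\delta\le1/4$ and $k=2\lfloor d/2\rfloor$. Consider any structure learner for the zero-field models in $\mathcal I(d,\beta,\alpha)$.*

*(a) For every $\ell\ge1$, it needs*
$$m\gtrsim\frac{\log(n/\delta)}{\alpha^2}\min\Big\{\Big(d+\frac n\ell\Big)\sqrt d\,e^{2\beta},\ \frac n\ell\,e^{2\beta(k-1)}\Big\}.$$

*(b) If $n\ge16d$ and $\ell\le n/d$, it also needs $m\gtrsim\frac n\ell\cdot\frac{\beta d}\alpha\log\frac nd$.*

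Suppose that $\iota\le n$ and $\ell\le ne^{2\beta(k-2)}d^{-3/2}$. Then (2) and part (a) differ by a factor $O(1+\iota^2\alpha\sqrt d)$. For $\alpha\le1/(\iota^2\sqrt d)$, the optimal number of segments is thus
$$\Theta\Big(\Big(d+\frac n\ell\Big)\frac{\sqrt d\,e^{2\beta}}{\alpha^2}\log\frac n\delta\Big).$$
Part (b) shows that a term in $d/\alpha$ is also necessary. For fixed $\beta$ and $\delta$, with $\ell\le n/d$ and $d\le n^{0.9}$, the bounds match up to a factor $O(\log^2(d/\alpha))$ without any smallness condition on $\alpha$.

*Proof sketch for (a).* Partition the sites into ferromagnetic cliques of even size $k$, and hide one weak edge between two cliques. Each site has an odd number of strong neighbors, so the field from its clique has magnitude at least $\beta$. One update then carries information $O(\alpha^2e^{-2\beta})$, and much less unless the clique is nearly tied. A near tie has probability $O(1/\sqrt k)$ after a restart, and the dynamics breaks it within $O(n/k)$ steps on average. The full proof is in Appendix A.2.

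### 3.3 Lower Bound for Adaptive Restarts

**Theorem 3.3.** *Let $\beta\ge2$, $d\ge2$, $n\ge4$ and $\delta\le1/4$. Even with adaptive restarts and zero field, structure learning requires $m\ell/n\gtrsim e^{2\beta}\alpha^{-2}\log(n/\delta)$.*

For $\ell\le n/d$, choosing the restarts can therefore save only factors polynomial in $d$ and $\iota$ in the worst case.

## 4 Parameter Learning from Restarted Segments

We now drop the assumption of a minimum coupling.

### 4.1 Algorithm `SegFit` for Uniform Restarts

At site $i$, `SegFit` runs `SegScreen` and then computes $v=$ `Fit`$(T_i,K)$. It returns $\hat h_i=v_0$, with $\hat J_{ij}=v_j$ for $j\in T_i$ and $\hat J_{ij}=0$ otherwise.

**Theorem 4.1.** *Consider a model in $\mathcal I(d,\beta)$. If $K\ge C'\iota^2d\,e^{2\beta}\Gamma\varepsilon^{-2}$ and $m\ge C(d+n/\ell)KL$, then with probability at least $1-\delta$, all estimates of `SegFit` have error at most $\varepsilon$. In particular, it suffices to take*
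$$m=O\Big(\Big(d+\frac n\ell\Big)\frac{\iota^2d^{3/2}e^{4\beta}}{\varepsilon^2}\log\frac{n\iota}\delta\Big),\qquad\iota=O\Big(1+\beta+\log\frac d\varepsilon\Big).$$

The theorem also covers dense models. In the Sherrington–Kirkpatrick model with couplings $\mathcal N(0,b^2/n)$, we have $\beta=O(b\sqrt{\log n/n})$ with high probability. The cost stays polynomial in $n$ and $1/\varepsilon$ for inverse temperatures up to $b=O(\sqrt{n\log n})$.

### 4.2 Lower Bound for Adaptive Restarts

**Theorem 4.2.** *Let $\beta\ge2$, $d\ge2$, $n\ge3$ and $\delta\le1/4$. Even with adaptive restarts and zero field, parameter learning requires $m\ell/n\gtrsim e^{4\beta}\varepsilon^{-2}\log(n/\delta)$.*

The exponent doubles because two equal strong couplings either cancel or add. Their common size is visible only when they add, and then the field has magnitude $2\beta$.

## 5 Conclusion

With restarts, the exponential cost of learning an Ising model depends only on its largest single parameter. The optimal exponents are $2\beta$ for the graph and $4\beta$ for the parameters. For weak edges, we also determined the trade-off between the number and the length of segments up to constants.

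Some polynomial factors remain open. We do not know whether the term $d/\alpha$ in (2) needs the factor $e^{2\beta}$. For $\ell\le n/d$, our parameter bounds differ by about $\iota^2d^{3/2}$. Our lower bounds assume $\beta\ge2$. Another direction is to learn from segments in which only the first and last configurations are observed.

## References

- G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
- G. Bresler, D. Gamarnik and D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2018.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv preprint, 2024.
- A. Decelle, F. Ricci-Tersenghi and P. Zhang. Data quality for the inverse Ising problem. *J. Phys. A*, 2016.
- Y. Du, A. Winnicki, G. Dalal, S. Mannor and R. Srikant. Reinforcement learning with segment feedback. *ICML*, 2025.
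- A. Dutt, A. Lokhov, M. Vuffray and S. Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. *ICML*, 2021.
- J. Gaitonde, A. Moitra and E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.
- J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. *STOC*, 2024.
- D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- M. Liu, E. Katsevich, L. Janson and A. Ramdas. Fast and powerful conditional randomization testing via distillation. *Biometrika*, 2022.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.
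- E. Shen, T. Wu, M. Majid and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.
- M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

# Appendix

We write $\mathsf H^2(u,v)=1-\sum_y\sqrt{P_u(y)P_v(y)}$. Standard tools are collected in Appendix C.

## A Proofs for Structure Learning

### A.1 Proof for the Upper Bound

**Lemma A.1 (Slope and influence).** *Let $u=\sum_jw_jx_j$ with independent uniform signs $x_j$, where $|w_j|\le\beta$ and $\|w\|_2\le R$. Put $s=\mathbb E\operatorname{sech}^2u$ and $\mu_j=|\mathbb E[x_j\tanh u]|$. Then*
$$w_j\,\mathbb E[x_j\tanh u]=|w_j|\mu_j,\qquad\mu_j\ge\tfrac25\,s\min\{|w_j|,1\},\qquad s\gtrsim1/\Gamma.$$

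*Proof.* Let $b=u-w_jx_j$ and $t=|w_j|$. Averaging over $x_j$ gives the first identity, together with
$$\mu_j=\tfrac12\mathbb E[\tanh(b+t)-\tanh(b-t)],\qquad s=\tfrac12\mathbb E[\operatorname{sech}^2(b+t)+\operatorname{sech}^2(b-t)].$$
Write the difference as the integral of $\operatorname{sech}^2$ over $[b-t,b+t]$. On each half of this interval, compare the integrand with its value at the nearer endpoint using Lemma C.1(a). This gives $\mu_j\ge s(1-e^{-2t})/2\ge\frac25s\min\{t,1\}$.

Lemma C.1(a) and the AM–GM inequality also give $\mu_j\le\frac12s\sinh 2t$. Let $\sigma=\|w\|_2$. Since $\sinh(2t)/t$ is increasing,
$$\mathbb E[u\tanh u]=\sum_j|w_j|\mu_j\le s\,\sigma^2\,\frac{\sinh2\beta}{2\beta}\lesssim s\,\sigma^2\frac{e^{2\beta}}{1+\beta}.$$
By Lemma C.2, the left side is at least $\frac3{16}\cdot\frac\sigma2\tanh\frac\sigma2\gtrsim\sigma^2/(1+\sigma)$. This proves the last claim if $\sigma>0$. If $\sigma=0$, then $s=1\ge1/\Gamma$. ∎

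Multiplying $h_i$ by an extra uniform sign $x_0$ changes neither $s_i$ nor $\mu_{ij}$, because their integrands are invariant under flipping all signs. So the lemma applies to $u_i$.

Fix a site $i$ and drop it from the notation. Write $w_j=J_{ij}$ and $f=\tanh u$. For $T\subseteq\partial i$, define
$$S=\partial i\setminus T,\qquad\mu=\max_{j\in S}\mu_j,\qquad\sigma=\|w_S\|_2.$$
Let $\mathbb E_T$ denote expectation over a $T$-clean segment, and $\mathbb E$ expectation over a uniform configuration. Let $x'$ be the configuration just before the first update of $i$. Then $y\sim P_{u(x')}$ given the earlier part of the segment, and $x'$ agrees with $x$ on $T$.

**Lemma A.2 (Clean segments).** *If $|T|\le d$, a segment is $T$-clean with probability at least $\ell_0/(2n)$. If $T\subseteq\partial i$, then $x$ is uniform under $\mathbb E_T$, and:*

*(a) $\frac12\mathbb EF\le\mathbb E_TF(x')\le2\,\mathbb EF$ for every $F\ge0$ that depends only on the coordinates in $\partial i$;*

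*(b) $\mathbb E_T|f(x')-f(x)|\le\mu/20$.*

*Proof.* The probability of being clean is
$$\sum_{t=0}^{\ell_0-1}\frac1n\Big(1-\frac{|T|+1}n\Big)^t\ge\frac{\ell_0}n\Big(1-\frac{(\ell_0-1)(d+1)}n\Big)\ge\frac{\ell_0}{2n}.$$
Let $A$ be the set of sites of $S$ updated before $i$. Both $A$ and cleanliness depend only on the sequence of sites. Hence $x$ is uniform and independent of $A$.

If $\ell_0=1$, then $A=\emptyset$. Otherwise $n\ge100d$. Given cleanliness and the time of the first update of $i$, the earlier sites are independent and uniform outside $T\cup\{i\}$. So $|A|$ is stochastically dominated by $Z\sim\mathrm{Bin}(\ell_0-1,2d/n)$, where $\mathbb EZ\le1/50$. In both cases,
$$\Pr(A=\emptyset)\ge\tfrac12,\qquad\mathbb E_T2^{|A|}\le e^{1/50}\le2,\qquad\mathbb E_T\big[|A|2^{|A|}\big]\le\tfrac2{50}e^{1/50}\le\tfrac1{20}.$$

Restricted to $\partial i$, the point $x'$ lies in the subcube obtained from $x$ by flipping subsets of $A$. Given $A$, each of its $2^{|A|}$ vertices is uniform. Summing $F$ over them gives the upper bound in (a), and the event $A=\emptyset$ gives the lower bound.

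For (b), bound $|f(x')-f(x)|$ by the sum of the absolute increments of $f$ over all $|A|2^{|A|-1}$ edges of the subcube. Since $f$ is monotone in each coordinate, an increment in direction $j$ has expectation $2\mu_j\le2\mu$. ∎

**Lemma A.3 (Accuracy of the fit).** *Let $T\subseteq\partial i$ and $1\le K'\le4K/3$. Define $D(v)=\mathbb E_T\mathsf H^2(u(x'),v(x'))$. With probability at least $1-3e^{-L}$, the output $\hat v$ of `Fit`$(T,K')$ satisfies*
$$D(\hat v)\lesssim\frac{\iota^2d}{K'}+\begin{cases}\sigma^2s&\text{if }\sigma\le1,\\ \iota^2\sqrt d\,\mu&\text{if }\sigma>1.\end{cases}$$

*Proof.* Let $M=\lceil K'L\rceil$. Then $M\le3KL$ and $Me^{-\iota}\le L$. Summing over the $M$ records, put
$$\Lambda(v)=\sum\log\frac{P_{u(x')}(y)}{P_{v(x')}(y)}.$$
For fixed $v$, we have $\mathbb E_Te^{-\Lambda(v)/2}=(1-D(v))^M\le e^{-MD(v)}$.

Take an $\ell_1$-net $G$ of the parameter box with mesh $L/M$, so that $\log|G|\lesssim d\iota$. By Markov's inequality and a union bound, with probability at least $1-e^{-L}$,
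$$MD(v)\le\tfrac12\Lambda(v)+\log|G|+L\qquad\text{for all }v\in G.$$
By Lemma C.1(d), moving $\hat v$ to the net changes $\Lambda$ by at most $2L$ and $MD$ by at most $L$. Since $\hat v$ minimizes $\Lambda$ up to $1$, every $v^\circ$ in the box satisfies
$$MD(\hat v)\le\tfrac12\Lambda(v^\circ)+O(d\iota+L).\tag{3}$$
Split $u=a+z$, where $a=h+\sum_{j\in T}w_jx_j$ and $z=\sum_{j\in S}w_jx_j$. These are independent under the uniform law. In a record, we evaluate them at $x'$.

*Case $\sigma\le1$.* Take $v^\circ(x)=a$. By Lemmas C.1, A.2(a) and C.2,
$$\mathbb E_T\frac{P_{a+z}(y)}{P_a(y)}-1=\mathbb E_T\big[\sinh^2z\,\operatorname{sech}^2(a+z)\big]\le2\,\mathbb E[z^2e^{4|z|}]\;\mathbb E\operatorname{sech}^2a\lesssim\sigma^2\,\mathbb E\operatorname{sech}^2a.$$
Moreover, $s\ge\mathbb Ee^{-2|z|}\cdot\mathbb E\operatorname{sech}^2a\ge e^{-2}\,\mathbb E\operatorname{sech}^2a$. Markov's inequality for $e^{\Lambda(v^\circ)}$ gives $\Lambda(v^\circ)\lesssim M\sigma^2s+L$ with probability at least $1-e^{-L}$. The claim follows from (3).

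*Case $\sigma>1$.* Let $B$ be the event that $|a|\le\sigma/2$ or $ya<0$. We first show that
$$\mathbb E_T\mathbf 1_B\lesssim\sqrt d\,\mu.\tag{4}$$
Work under the uniform law, with $y\sim P_{a+z}$, and fix $a$. The function $\psi(t)=1-\tanh(|a|-t)$ is increasing. For $t\ge0$ it satisfies $\psi(-t)\le e^{-2t}\psi(t)$, since this is equivalent to $(e^{2t}-1)(e^{2|a|}-1)\ge0$. By the symmetry of $z$,
$$\mathbb E_z[z\tanh(a+z)]=\tfrac12\mathbb E_z\big[|z|\big(\psi(|z|)-\psi(-|z|)\big)\big]\ge\frac\sigma8\,\mathbb E_z\big[\psi(|z|)\mathbf 1\{|z|\ge\sigma/2\}\big]\ge\frac{3\sigma}{128}\,\mathbb E_z\psi(|z|).$$
The last step uses Lemma C.2 and the positive correlation of two increasing functions of $|z|$.

We have $\Pr(ya<0\mid a)\le\mathbb E_z\psi(|z|)$. If $|a|\le\sigma/2$, then $\mathbb E_z\psi(|z|)\ge3/16$. Hence
$$\Pr(B)\lesssim\frac{\mathbb E[z\tanh u]}\sigma=\frac1\sigma\sum_{j\in S}|w_j|\mu_j\le\sqrt d\,\mu,$$
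and Lemma A.2(a) gives (4).

Now take $v^\circ(x)=\iota a/\sigma$, which lies in the box. Let $\zeta=(|a|/\sigma)\mathbf 1\{ya<0\}$. Each term of $\Lambda(v^\circ)$ is at most
$$\log\big(1+e^{-2\iota ya/\sigma}\big)\le e^{-2\iota|a|/\sigma}+2\iota\zeta\le e^{-\iota}+(1+4\iota^2)\mathbf 1_B+2\iota(\zeta-2\iota)_+.$$
Since $\Pr(ya<0\mid a,z)\le e^{-2(|a|-|z|)}$, for $t\ge4$ we have
$$\mathbb E_T\mathbf 1\{\zeta>t\}\le2\big(\Pr(|z|>\sigma t/2)+e^{-\sigma t}\big)\le4e^{-t^2/8}+2e^{-t}\le6e^{-t/2}.$$
Integrating gives $\mathbb E_T\exp((\zeta-2\iota)_+/4)\le1+6e^{-\iota}$. So $\sum(\zeta-2\iota)_+\le28L$ with probability at least $1-e^{-L}$.

By (4) and Lemma C.3, $\sum\mathbf 1_B\lesssim M\sqrt d\,\mu+L$ with probability at least $1-e^{-L}$. Thus $\Lambda(v^\circ)\lesssim\iota^2(M\sqrt d\,\mu+L)$, and the claim follows from (3). ∎

**Lemma A.4 (One round).** *Suppose round $r$ starts with $T\subseteq\partial i$. Let $t_r=\sqrt{s/K_r}+\iota^2\sqrt d/K_r$. With conditional probability at least $1-(2n+5)e^{-L}$, the round adds only neighbors of $i$, and the new value of $\mu$ is at most $\max\{3\mu/4,\ Ct_r\}$.*

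*Proof.* Condition on a fit $v$ that satisfies Lemma A.3. By Lemmas A.2(a) and C.1(c),
$$V:=\mathbb E_T\xi^2\le2s+8D(v)\lesssim s+\iota^2\sqrt d\,\mu+\iota^2d/K_r.\tag{5}$$
For $j\notin T\cup\{i\}$, the sign $x_j$ is independent of $v(x)$. So $c_j:=\mathbb E_T[\xi x_j]=\mathbb E_T[f(x')x_j]$, and Lemma A.2(b) gives $\big||c_j|-\mu_j\big|\le\mu/20$. Here $\mu_j=0$ for non-neighbors.

By Lemma C.3, except with probability $(2n+2)e^{-L}$,
$$V\le2\hat V+\frac8{K_r},\qquad\hat V\le2V+\frac4{K_r},\qquad|\hat c_j-c_j|\le\sqrt{\frac{2V}{K_r}}+\frac3{K_r}\le\rho\quad\text{for all }j.$$
Every $|\hat c_j|$ is then within $\mu/20+\rho$ of $\mu_j$.

Suppose $\hat c>10\rho$. Then $9\rho<21\mu/20$, so $\mu/20+\rho<\mu/6$ and $5\mu/6<\hat c<7\mu/6$. A non-neighbor has $|\hat c_j|<\mu/6<\hat c/2$ and is not added. A neighbor with $\mu_j\ge3\mu/4$ has $|\hat c_j|>7\mu/12>\hat c/2$ and is added.

Suppose instead $\hat c\le10\rho$. Then nothing is added, and $\mu\le12\rho$. By (5),
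$$\mu\lesssim\sqrt{s/K_r}+\sqrt{\mu\,\iota^2\sqrt d/K_r}+\iota\sqrt d/K_r.$$
The AM–GM inequality gives $\mu\lesssim t_r$. ∎

**Proof of Theorem 3.1.** First suppose that segments are unlimited. Initially $\mu\le1\le t_0$, and $\frac34t_{r-1}\le t_r$ for every $r$. On the events of Lemma A.4, induction gives $T\subseteq\partial i$ and $\mu\le Ct_r$ after round $r$. The last round has $K_r\ge K$, which proves (1).

The algorithm uses $O(KL)$ clean records, even with one extra call to `Fit`$(T,K)$. Each segment it reads is clean with conditional probability at least $\ell_0/(2n)$, and $n/\ell_0\le n/\ell+100d$. By Lemma C.3, the given $m$ segments suffice except with probability $e^{-L}$.

There are at most $4\iota$ rounds, counting the extra call. The total failure probability over all sites is at most $4n\iota(2n+6)e^{-L}\le\delta$.

Finally, in $\mathcal I(d,\beta,\alpha)$, Lemma A.1 gives $\mu_{ij}\ge\frac25\alpha s_i$ for every neighbor, and $s_i\gtrsim1/\Gamma$. For the stated $K$, this influence exceeds the bound in (1), so no neighbor is missed. ∎

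### A.2 Proofs for the Lower Bounds

Lemma C.1 gives
$$\mathrm{KL}(P_{a+z}\,\|\,P_a)\lesssim z^2e^{-2|a|}\qquad\text{for }|z|\le6.\tag{6}$$
We also use the subcube argument from Lemma A.2. Let $X_t$ be the configuration $t$ steps after a uniform restart. If $F\ge0$ depends on $p$ coordinates and $t\le n/p$, then in any model
$$\mathbb EF(X_t)\le(1+p/n)^t\,\mathbb EF(X_0)\le e\,\mathbb EF(X_0).\tag{7}$$

**Lemma A.5 (Time spent near a tie).** *Let $\beta\ge2$. Suppose a zero-field model contains a clique of even size $k$ with couplings $\beta$, and the couplings from each of its sites to the outside have total magnitude at most $1$. Let $W_t$ be half the absolute sum of the clique's spins, $t$ steps after a uniform restart. Put $g(q)=e^{-2\beta\max\{1,2q-1\}}$. Then*
$$\frac1n\sum_{t<\ell}\mathbb Eg(W_t)\lesssim\min\Big\{\frac\ell n,\frac1k\Big\}\frac{e^{-2\beta}}{\sqrt k}+\frac\ell n\,e^{-2\beta(k-1)}.$$

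*Proof.* Each value of $W_0$ has probability $O(1/\sqrt k)$, so $\mathbb Eg(W_0)\lesssim e^{-2\beta}/\sqrt k$. For $\ell\le n/k$, the claim follows from (7).

For longer segments we use a potential function. Condition on a configuration with $W_t=q$, and on the next update being in the clique.

- Suppose $q<k/2$. At least a fraction $\frac12-\frac qk\ge\frac1{2(q+1)}$ of the spins disagree in sign with the sum of the other clique spins. Such a spin flips with probability at least $P_{\beta-1}(1)\ge6/7$. So $W$ increases by one with probability at least $\frac3{7(q+1)}$.
- Suppose $q\ge1$. A majority spin feels a field of at least $\beta(2q-1)-1$ in its own direction. So $W$ decreases by one with probability at most $e^2g(q)$.

Let $\gamma_q=7(q+1)g(q)$ and $\Phi(q)=\sum_{q\le q'<k/2}\gamma_{q'}$. Since $\beta\ge2$, we have $e^2\gamma_q\le14e^{-2}<2$. The conditional drift of $\Phi$ is therefore at most $-3g(q)+2g(q)$ for $q<k/2$, and at most $2g(k/2)$ for $q=k/2$. It follows that
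$$\mathbb E[\Phi(W_{t+1})-\Phi(W_t)]\le\frac kn\big(3g(k/2)-\mathbb Eg(W_t)\big).$$
Summing over $t$ and using $\Phi\ge0$ gives
$$\sum_{t<\ell}\mathbb Eg(W_t)\le\frac nk\,\mathbb E\Phi(W_0)+3\ell\,g(k/2).$$
Finally, $\mathbb E\Phi(W_0)\lesssim k^{-1/2}\sum_q(q+1)\gamma_q\lesssim e^{-2\beta}/\sqrt k$. ∎

**Proof of Theorem 3.2(a).** The base model has $\lfloor n/k\rfloor\ge2$ disjoint cliques of size $k$ with couplings $\beta$, and its other sites are isolated. For each pair of sites in different cliques, form an alternative by adding that edge with coupling $\alpha$. There are at least $n^2/9\ge n/5$ alternatives, all in $\mathcal I(d,\beta,\alpha)$.

An alternative differs from the base model only in the update rules of two sites. At either one, the field $a$ from its own clique satisfies $e^{-2|a|}\le g(W_t)$. By the chain rule, (6) and Lemma A.5, the divergence of the data under the alternative from the data under the base model is at most a constant times
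$$m\alpha^2\Big(\min\Big\{\frac\ell n,\frac1k\Big\}\frac{e^{-2\beta}}{\sqrt k}+\frac\ell n\,e^{-2\beta(k-1)}\Big).$$
By Lemma C.4, this quantity is $\gtrsim\log(n/\delta)$. Rearranging proves the claim. ∎

**Proof of Theorem 3.2(b).** If $\alpha<\beta/\sqrt d$, then $\sqrt d\,e^{2\beta}/\alpha^2\ge\beta d/\alpha$. Since also $e^{2\beta(k-1)}\gtrsim\sqrt d\,e^{2\beta}$, the claim follows from part (a). So assume $\alpha\ge\beta/\sqrt d$.

Take two disjoint sets of equal size, at least $n/4$ each. Let each be a union of cliques of size $\lceil d/2\rceil+1$ with couplings $\beta$, and leave the other sites isolated. In each set, choose $b=\lfloor d/2\rfloor$ disjoint blocks of size $p=\lfloor n/(4b)\rfloor\ge n/(4d)$.

For each of the $b^2$ pairs of blocks on opposite sides, add a perfect matching with couplings $\alpha$. This gives $(p!)^{b^2}$ distinct graphs of degree at most $d$. By Fano's inequality, the mutual information between a uniform member of this family and the data must be $\gtrsim nd\log(n/d)$.

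This information is at most the largest divergence of the data from any one reference process. Let $\tau=\beta+\alpha\sqrt d$. Our reference process updates an isolated site from $P_0$, and a clique site from $P_{a/\tau}$, where $a$ is the field from its clique.

Let $z$ be the field from the weak edges. At a uniform configuration, Lemma C.2 gives
$$\Pr(ya<0\mid a)\le\Pr(|z|>|a|/2\mid a)+e^{-|a|}\le2e^{-a^2/(8\tau^2)}+e^{-|a|/\tau}.$$
Therefore
$$\mathbb E\,\mathrm{KL}(P_{a+z}\|P_{a/\tau})\le\mathbb E\Big[e^{-2|a|/\tau}+\frac{2|a|}\tau\mathbf 1\{ya<0\}\Big]\lesssim\mathbb Ee^{-|a|/(2\tau)}\lesssim\frac\tau{\beta\sqrt d}\lesssim\frac\alpha\beta.$$
Here we used that the values of $a$ are $2\beta$ apart and each has probability $O(1/\sqrt d)$. By (7), the same bound holds at every step of a segment. Hence $m\ell\alpha/\beta\gtrsim nd\log(n/d)$. ∎

**Proof of Theorem 3.3.** Use the models from Theorem 3.2(a) with $k=2$. At either endpoint of the weak edge, $|a|=\beta$ in every configuration. Given the past, the restart rule is the same in all models, so it contributes nothing to the chain rule. By (6), each divergence is $O(m\ell\alpha^2e^{-2\beta}/n)$. Lemma C.4 completes the proof. ∎

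## B Proofs for Parameter Learning

**Proof of Theorem 4.1.** Work on the event from the proof of Theorem 3.1, which already includes the final call to `Fit`. Fix $i$ and let $\eta=\iota^2d/K$. By Lemma A.1, $\eta/s\lesssim1/C'$. For $j\in S$, Lemma A.1 and (1) give
$$\min\{|w_j|,1\}\lesssim\frac{\sqrt{\eta/s}+\eta/s}{\sqrt d}\lesssim\sqrt{\frac\eta{sd}}.$$
For large $C'$, this implies $\sigma^2\lesssim\eta/s$ and $\sigma\le1$. Lemmas A.3 and A.2(a) then give
$$\mathbb E\,\mathsf H^2(u(x),v(x))\lesssim\eta.\tag{8}$$

Set $w_0=h$, and set $v_j=0$ for $j\in S$. Since $\mathsf H^2(u,v)=\mathsf H^2(-u,-v)$, we may multiply both constant terms by a uniform sign $x_0$ without changing (8).

Fix $j\in\{0\}\cup\partial i$. Let $\Delta=|v_j-w_j|$ and $b=u-w_jx_j$. For every setting of the other signs, at least one value of $x_j$ gives $|u-v|\ge\Delta$. For either value, $\operatorname{sech}^2u\ge e^{-2\beta}\operatorname{sech}^2b$. By Lemma C.1(c), and Lemma A.1 applied to $b$,
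$$\mathbb E\,\mathsf H^2(u,v)\ge\frac{(1-e^{-\Delta})^2}{2\pi^2}\,e^{-2\beta}\,\mathbb E\operatorname{sech}^2b\gtrsim\frac{(1-e^{-\Delta})^2}{e^{2\beta}\Gamma}.$$
Comparing with (8) gives $1-e^{-\Delta}\le\varepsilon/2$ for large $C'$, so $\Delta\le\varepsilon$. Non-neighbors receive the exact estimate zero. ∎

**Proof of Theorem 4.2.** The base model has $\lfloor n/3\rfloor\ge n/5$ disjoint triangles with couplings $\beta$. Each alternative lowers all three couplings of one triangle to $\beta-3\varepsilon$. No estimate is $\varepsilon$-accurate for two of these models.

Consider an update in the altered triangle. If the other two spins disagree, the field is zero in both models. Otherwise the base field has magnitude $2\beta$, and the two fields differ by $6\varepsilon$. By (6) and the chain rule, each divergence is $O(m\ell\varepsilon^2e^{-4\beta}/n)$ under any restart rule. Lemma C.4 completes the proof. ∎

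## C Technical Tools

**Lemma C.1 (One spin).** *For $u,v\in\mathbb R$ and $z=u-v$:*

*(a) $\operatorname{sech}u\ge e^{-|z|}\operatorname{sech}v$, and $\tanh u-\tanh v=\sinh z\,\operatorname{sech}u\,\operatorname{sech}v$;*

*(b) $\mathrm{KL}(P_u\|P_v)\le\chi^2(P_u\|P_v)=\sinh^2z\,\operatorname{sech}^2u$;*

*(c) $(\tanh u-\tanh v)^2\le8\mathsf H^2(u,v)$, and $\mathsf H^2(u,v)\ge\pi^{-2}(1-e^{-|z|})^2\operatorname{sech}^2u$;*

*(d) as functions of $v$, $\log P_v(y)$ is $2$-Lipschitz and $\mathsf H^2(u,v)$ is $1$-Lipschitz.*

*Proof.* Part (a) is elementary. Part (b) follows from $\chi^2(P_u\|P_v)=(\tanh u-\tanh v)^2/\operatorname{sech}^2v$.

Let $\theta(u)=\arctan e^u$ and $\omega=|\theta(u)-\theta(v)|\le\pi/2$. Then $\theta'=\frac12\operatorname{sech}$, $\tanh u=-\cos2\theta(u)$ and $\mathsf H^2=1-\cos\omega$. Hence $(\tanh u-\tanh v)^2\le4\sin^2\omega\le8\mathsf H^2$. Also $1-\cos\omega\ge4\omega^2/\pi^2$, and (a) gives $\omega\ge\frac12(1-e^{-|z|})\operatorname{sech}u$. This proves (c). Part (d) follows by differentiation. ∎

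**Lemma C.2 (Rademacher sums).** *Let $z=\sum_jw_jx_j$ with independent uniform signs, and let $\sigma=\|w\|_2$. Then, for $t\ge0$,*
$$\mathbb Ee^{tz}\le e^{t^2\sigma^2/2},\qquad\Pr(|z|>t\sigma)\le2e^{-t^2/2},\qquad\mathbb Ez^4\le3\sigma^4,\qquad\Pr(|z|\ge\sigma/2)\ge\tfrac3{16}.$$

The first two are Hoeffding's bounds, the third follows by expansion, and the last is the Paley–Zygmund inequality for $z^2$.

**Lemma C.3 (Chernoff and Bernstein bounds).** *Let $\bar Z$ be the average of $M$ independent copies of $Z$.*

*(a) If $Z\in[0,1]$, each of the bounds $\bar Z\le2\mathbb EZ+L/M$ and $\mathbb EZ\le2\bar Z+2L/M$ fails with probability at most $e^{-L}$. The second also holds for an adapted sequence in $[0,1]$, with $\mathbb EZ$ replaced by a fixed lower bound on the conditional means.*

*(b) If $|Z|\le2$, the bound $|\bar Z-\mathbb EZ|\le\sqrt{2L\,\mathbb EZ^2/M}+3L/M$ fails with probability at most $2e^{-L}$.*

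**Lemma C.4 (Many alternatives).** *Let $\delta\le1/4$ and $Q\ge\max\{1,n/5\}$. Suppose that laws $\mathbb P_0,\dots,\mathbb P_Q$ and disjoint events $E_0,\dots,E_Q$ satisfy $\mathbb P_q(E_q)\ge1-\delta$ for all $q$. Then $\max_q\mathrm{KL}(\mathbb P_q\|\mathbb P_0)\ge\frac1{12}\log(n/\delta)$.*

*Proof.* Some $q\ge1$ has $\mathbb P_0(E_q)\le\delta/Q$. By data processing,
$$\mathrm{KL}(\mathbb P_q\|\mathbb P_0)\ge\tfrac34\log(Q/\delta)-\log2\ge\tfrac14\log(Q/\delta).$$
The claim follows because $(Q/\delta)^3\ge n/\delta$. ∎
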